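# Which Functions Are Predictive Complexities? An Axiomatic Description with Logarithmic Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe, up to a logarithmic term, the functions on strings over a finite alphabet that are predictive complexities of semicomputable mixable games. A function semicomputable from above is of this form if and only if it satisfies three axioms, none of which mentions predictions or losses: an irrelevant past does not help, independent strings may be interleaved, and a common hint does not help on a simple enumerable set. The set of superpredictions is unique and is obtained from Bernoulli expectations by the Legendre transformation. The first two axioms already give the representation, with an extra error bounded in terms of the information that the string has about the halting problem.

## 1 Introduction

Predictive complexity, introduced in [VW98], measures how hard it is to predict the elements of a string one after another. Its definition starts from a game, that is, from a set of predictions and a loss function. The logarithmic game leads to a variant of Kolmogorov complexity, and other mixable games lead to other complexities.

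Kalnishkan, Vovk, and Vyugin [KVV04] proved that the complexity determines the game up to parameterisation. Its expectations on Bernoulli strings give the generalized entropy, and the Legendre transformation then gives the loss function. They deduced that plain, prefix, and monotone complexity are not predictive complexities, although each is within a logarithmic term of one.

This reconstruction presupposes that there is a game to be found. We ask when there is one. Given a function $F$ on strings, can we tell from its own properties that it measures the difficulty of prediction?

We answer this question with logarithmic precision, for finite alphabets and semicomputable mixable games. Regard $F(zx)-F(z)$ as the difficulty of $x$ after the past $z$. A function semicomputable from above is within $O(\log n)$ of the complexity of such a game, on all strings of length $n$, exactly when the following hold up to logarithmic terms.

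- A past that brings no new information about $x$ does not make $x$ easier.
- Two independent strings are as difficult interleaved as concatenated.
- No single past lowers the worst-case difficulty of a set enumerated by a short program.

Thus the loss function, the summation of losses over trials, and mixability all follow from requirements on how $F$ treats information. None of the three axioms can be omitted from the theorem.

The closest earlier result is Shen's axiomatic description of plain Kolmogorov complexity (see [She15, Section 10]); Taveneaux [Tav11] showed that its natural analogues fail for prefix complexity. Shen's axioms forbid computable maps to increase complexity. This excludes games such as the square-loss game, where recoding can make a string much harder to predict (cf. [VV02]). For functions of a single distribution, the link between concavity and decision problems is studied in [DeG62, FK19]. An interleaving axiom occurs in [MPR09], where it is imposed on a given class of predictors. The papers [GN12, KVV14] relate complexity to entropy for ergodic sources and for languages, again starting from given games. We know of no earlier result that derives a game from the properties of a function on strings.

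The proof has two main steps. In Section 4 we show that the expectations of $F$ behave as those of a predictive complexity. In Section 5 we show that expectations control $F$ on every individual string. Section 6 verifies the axioms for predictive complexity and completes the argument.

## 2 Preliminaries

### 2.1 Games and Entropies

The outcome space $\Omega$ is a finite set containing $0$ and $1$, and $\Delta$ is the simplex of distributions on $\Omega$. The empty string is $\Lambda$, and logarithms are to the base 2 unless another base is shown. In a formula involving strings, $N$ denotes 2 plus the sum of their lengths.

A *game* has a prediction space $\Gamma$ and a loss function $\lambda:\Omega\times\Gamma\to(-\infty,+\infty]$. A vector $s\in(-\infty,+\infty]^\Omega$ is a *superprediction* if $s\ge\lambda(\cdot,\gamma)$ for some $\gamma$. We assume that the set $S$ of superpredictions is bounded below and is the closure of its nonempty finite part $S_0=S\cap\mathbb R^\Omega$. This holds for the regular games of [KVV04]. Every upward closed set with these properties comes from a game: take $\Gamma=S$ and $\lambda(\omega,\gamma)=\gamma_\omega$. We identify games having the same $S$.

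A game is *semicomputable* if the set of rational interior points of $S_0$ is enumerable. The usual computable games, including the logarithmic and square-loss games, are semicomputable.

The *generalized entropy* is $H(p)=\inf_{s\in S_0}\langle p,s\rangle$ for $p\in\Delta$. In the logarithmic game it is the Shannon entropy $\mathrm{Sh}(p)$.

A *strategy* is any map $\sigma$ from strings to $S$. Its loss is $\mathrm{Loss}_\sigma(x)=\sum_t\sigma(x_{<t})_{x_t}$. For a random string $X$ with law $P$ on $\Omega^n$ put

$$H(X)=H(P)=\inf_\sigma\mathbf E\,\mathrm{Loss}_\sigma(X)=\sum_{t=1}^n\mathbf E\,H\big(P(\cdot\mid X_{<t})\big).\tag{1}$$

We write $H(X\mid U)$ for the average of this quantity over the conditional laws of $X$ given $U$.

### 2.2 Mixability and Predictive Complexity

A *superloss process* is a function $L:\Omega^*\to(-\infty,+\infty]$ such that

- $L(\Lambda)=0$,
- for each $x$ there is $s\in S$ with $L(x\omega)\ge L(x)+s_\omega$ for all $\omega$, and
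- $L$ is semicomputable from above.

*Predictive complexity* is a superloss process that is least up to an additive constant.

A game is *$\beta$-mixable*, where $0<\beta<1$, if $\{(\beta^{s_\omega})_\omega: s\in S\}$ is convex. It is *mixable* if this holds for some $\beta$. The property persists when $\beta$ increases, so we may take $\beta=2^{-1/c}$ with $c$ a positive integer. In such a game the first two properties of a superloss process pass from $L_1,L_2,\dots$ to the *mixture* $\log_\beta\sum_iq_i\beta^{L_i}$, for any weights $q_i\ge0$ with sum 1 [Vov90, VW98].

We need a conditional form of the existence theorem of [VW98] (cf. [VV02]).

**Proposition 1** *For a semicomputable mixable game there is a family of superloss processes $\mathcal K_z$, $z\in\Omega^*$, uniformly semicomputable from above, with the following property. If a program of length $m$ with input $z$ semicomputes a superloss process $L$, then $\mathcal K_z\le L+O(m+1)$.*

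The proof is in Appendix A. In particular, $\mathcal K=\mathcal K_\Lambda$ is predictive complexity, and $|\mathcal K_z(x)|=O(|x|)$ uniformly in $z$.

In a mixable game $S_0$ is convex, closed, and upward closed. It is therefore recovered from the Legendre transformation of the entropy:

$$S_0=\Big\{s\in\mathbb R^\Omega:\ \min_{p\in\Delta}\big(\langle p,s\rangle-H(p)\big)\ge0\Big\}.\tag{2}$$

The next statement is a form of the mixability criterion of [ERW12, MW18]. A proof is given in Appendix B.

**Proposition 2** *Let $c>0$ and $\beta=2^{-1/c}$.*

*(i) In a $\beta$-mixable game, for all random $X\in\Omega^n$ and finite-valued $U$,*

$$0\le H(X)-H(X\mid U)\le c\big(\mathrm{Sh}(X)-\mathrm{Sh}(X\mid U)\big).\tag{3}$$

*In particular, $H$ and $c\,\mathrm{Sh}-H$ are concave on $\Delta$.*

*(ii) Let $H$ be a real function on $\Delta$, or on its rational points, such that $H$ and $c\,\mathrm{Sh}-H$ are concave. Then $H$ is uniformly continuous, and its continuous extension is the entropy of the $\beta$-mixable game defined by (2). This game is semicomputable if and only if $H$ is semicomputable from above on rational points.*

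A *table* is a function $\ell:\Omega^n\to(-\infty,+\infty]$. It is *attainable* if $\mathrm{Loss}_\sigma\le\ell$ on $\Omega^n$ for some strategy $\sigma$. For example, the tables $\mathcal K_z(\cdot)$ and $\mathcal K(z\,\cdot)-\mathcal K(z)$ are attainable.

**Lemma 3** *In a semicomputable mixable game the following hold.*

*(i) A mixture of attainable tables with weights of sum at most 1 is attainable.*

*(ii) A finite table $\ell$ is attainable if and only if $\mathbf E_P\,\ell\ge H(P)$ for every distribution $P$ on $\Omega^n$.*

*(iii) For each $n\ge1$ there is a finite set $D_n\subset S_0$ of rational points, describable by $O(\log n)$ bits, such that for every $s\in S$ some $s'\in D_n$ satisfies $s'\le s+1/n$.*

*(iv) If an attainable table $\ell$ on $\Omega^n$ is semicomputed from above by a program of length $m$ with input $z$, then $\mathcal K_z\le\ell+O(m+\log n)$ on $\Omega^n$.*

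Here and below $O(\log n)$ includes an additive constant. The proof is in Appendix A.

### 2.3 Algorithmic Information

Let $\mathrm{KP}$ be prefix complexity and let $\mathbf 0'$ be the halting problem. Put

$$I(x:w\mid z)=\big(\mathrm{KP}(x\mid z)-\mathrm{KP}(x\mid z,w)\big)^+,\qquad I(x:\mathbf 0')=\big(\mathrm{KP}(x)-\mathrm{KP}^{\mathbf 0'}(x)\big)^+.$$

Taking positive parts changes these differences by $O(1)$. An empty condition is omitted.

We use the coding theorem and the following standard facts [LV97]. First,

$$I(x:w\mid z)\le \mathrm{KP}(w\mid z)+O(1),\qquad I(x:w\mid z)=I(w:x\mid z)+O(\log N).$$

Second, if $X$ has a rational distribution $P$ on $\Omega^n$, then

$$\mathrm{Sh}(X)\le\mathbf E\,\mathrm{KP}(X\mid z)\le\mathrm{Sh}(X)+\mathrm{KP}(P\mid z)+O(1).\tag{4}$$

The left inequality holds with any condition and any oracle. Hence, for fixed $w$ and $z$,

$$\mathbf E\,I(X:w\mid z)\le \mathrm{KP}(P\mid z)+O(1),\qquad \mathbf E\,I(X:\mathbf 0')\le\mathrm{KP}(P)+O(1).\tag{5}$$

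## 3 The Axioms

By a *complexity measure* we mean any function $F:\Omega^*\to\mathbb R$ that is semicomputable from above and has $F(\Lambda)=0$. We use the abbreviation

$$F(x\mid z)=F(zx)-F(z).$$

For strings of equal length $n$ put $x\oplus y=x_1y_1\dots x_ny_n$.

Each of the following axioms asserts that for every constant $a$ there is a constant $b$ for which the implication always holds.

**Axiom I** (irrelevant past). If $I(x:w\mid z)\le a\log N$, then

$$F(x\mid z)\le F(x\mid w)+b\log N.$$

**Axiom II** (interleaving). If $|x|=|y|$ and $I(x:y\mid z)\le a\log N$, then

$$|F(x\oplus y\mid z)-F(xy\mid z)|\le b\log N.$$

**Axiom III** (common hint). Let $w$ be a string and $N=n+|w|+2$. If a nonempty set $A\subseteq\Omega^n$ is enumerated by a program of length at most $a\log N$, then

$$\max_{x\in A}F(x)\le\max_{x\in A}F(x\mid w)+b\log N.$$

The program in Axiom III need not halt. For Kolmogorov complexity this axiom is the counting argument: both maxima equal $\log|A|+O(\log N)$.

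**Theorem 4** *A complexity measure $F$ satisfies Axioms I–III if and only if there is a semicomputable mixable game whose predictive complexity $\mathcal K$ satisfies*

$$F(x)=\mathcal K(x)+O(\log|x|)$$

*for all $x$. The game is unique. It is given by (2), where for rational $p$*

$$H(p)=\lim_{n\to\infty}\frac{\mathbf E\,F(X_1\dots X_n)}{n}$$

*with $X_1,X_2,\dots$ independent and distributed according to $p$, and $H$ is extended by continuity.*

**Theorem 5** *If a complexity measure $F$ satisfies Axioms I and II, then there is a unique semicomputable mixable game whose predictive complexity satisfies*

$$\mathcal K(x)-O(\log|x|)\le F(x)\le\mathcal K(x)+O\big(I(x:\mathbf 0')+\log|x|\big)$$

*for all $x$.*

By the Kraft inequality for $\mathrm{KP}^{\mathbf 0'}$, the sum of $2^{-\mathrm{KP}(x)}$ over strings with $I(x:\mathbf 0')\ge m$ is at most $2^{-m}$. The extra term in Theorem 5 thus matters only for strings that a randomised algorithm is unlikely to produce.

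Both theorems are proved in Section 6. We begin by making the first two axioms quantitative.

**Lemma 6** *If $F$ satisfies Axiom I, then there is $c>0$ such that*

$$F(x\mid z)\le F(x\mid w)+c\,I(x:w\mid z)+c\log N.\tag{6}$$

*Moreover, $|F(x\mid z)|=O(|x|\log N)$ and*

$$F(xy\mid z)=F(x\mid z)+F(y\mid z)+O\big(I(x:y\mid z)+\log N\big).\tag{7}$$

*If $F$ also satisfies Axiom II and $|x|=|y|$, then (7) holds with $x\oplus y$ in place of $xy$.*

**PROOF.** Let $k=I(x:w\mid z)+\lceil\log N\rceil$, and let $w'$ be $w$ followed by $2^k$ zeros. Each of $w,w'$ is computable from the other and $k$. Hence $I(x:w'\mid z)=O(k)$ and $I(x:w\mid w')=O(k)$. For both triples of strings the logarithm of the total length is $k+O(1)$. Two applications of Axiom I, with a fixed $a$, give

$$F(x\mid z)\le F(x\mid w')+O(k)\le F(x\mid w)+O(k).$$

This is (6).

For a single letter $\omega$ the information term in (6) is bounded. So $F(\omega\mid z)=F(\omega)+O(\log N)$, and summing over letters bounds $|F(x\mid z)|$.

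Next, $F(xy\mid z)=F(x\mid z)+F(y\mid zx)$. Apply (6) in both directions to the pasts $z$ and $zx$. Since $\mathrm{KP}(z\mid zx)=O(\log N)$ and $I(y:zx\mid z)=I(x:y\mid z)+O(\log N)$, we get (7).

Finally, let $k=I(x:y\mid z)+\lceil\log N\rceil$, and let $z'$ be $z$ followed by $2^k$ zeros. Then $I(x:y\mid z')=O(k)$, so Axiom II gives $F(x\oplus y\mid z')=F(xy\mid z')+O(k)$. By (6), replacing $z'$ by $z$ changes each side by $O(k)$. □

## 4 From the Axioms to the Entropy

In this section $k$ ranges over powers of 2. Let $P$ be a rational distribution on $\Omega^n$, $n\ge1$. Let $P^k$ be the law of the concatenation of $k$ independent samples from $P$. The *rate* of $F$ on $P$ is

$$h_F(P)=\lim_{k\to\infty}\frac1k\,\mathbf E_{P^k}F.$$

Its existence follows by the doubling argument of Hyers [Hye41].

**Lemma 7** *If $F$ satisfies Axiom I, then $h_F(P)$ exists. For $X$ with law $P$, every string $z$, and $M=n+|z|+\mathrm{KP}(P)+2$, we have*

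$$h_F(P)-O(\log M)\le\mathbf E\,F(X\mid z)\le h_F(P)+O\big(\mathrm{KP}(P\mid z)+\log M\big).\tag{8}$$

*The constants do not depend on $n$, $P$, or $z$.*

**PROOF.** Let $u$ be a shortest program for $P$, regarded as a string over $\Omega$. Put $\varphi_k=\mathbf E_{P^k}F(\cdot\mid u)$. If $Y,Y'$ are independent with law $P^k$, then $\mathbf E\,I(Y:Y'\mid u)=O(\log k)$ by (5). So (7) yields

$$\Big|\frac{\varphi_{2k}}{2k}-\frac{\varphi_k}{k}\Big|=O\Big(\frac{\log(kM)}{k}\Big).$$

Summing over powers of 2, we see that $\varphi_k/k$ has a limit within $O(\log M)$ of $\varphi_1$. By (6), removing the past $u$ changes $\varphi_k$ by $O(|u|+\log(kM))=o(k)$. The limit is therefore $h_F(P)$.

By (5) we have $\mathbf E\,I(X:z\mid u)=O(1)$ and $\mathbf E\,I(X:u\mid z)\le\mathrm{KP}(P\mid z)+O(1)$. Comparing $\mathbf E\,F(X\mid z)$ with $\varphi_1$ by means of (6) gives (8). □

**Theorem 8** *If a complexity measure $F$ satisfies Axioms I and II, then there is a semicomputable mixable game such that $h_F(P)=H(P)$ for all $n$ and all rational distributions $P$ on $\Omega^n$.*

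**PROOF.** Define $H(p)=h_F(p)$ for rational $p\in\Delta$. In the first three steps the distributions are fixed and $k\to\infty$, so constants may depend on the distributions.

*Product distributions.* For rational $P,Q$ on $\Omega^n$, let $P\oplus Q$ be the law of the interleaving of independent samples. Note that $(P\oplus Q)^k=P^k\oplus Q^k$. By (5) and the last part of Lemma 6,

$$h_F(P\oplus Q)=h_F(P)+h_F(Q).\tag{9}$$

A product of $k$ distributions on $\Omega$ is the interleaving of its odd and even parts. By induction,

$$h_F(p_1\times\dots\times p_k)=H(p_1)+\dots+H(p_k).\tag{10}$$

*Arbitrary distributions.* Let $X$ have a rational law $P$ on $\Omega^n$. Put $P_1=P$ and $P_{2k}=P_k\oplus P_k$. A sample $Z$ from $P_k$ has the form $R_1R_2\dots R_n$. Here $R_t$ lists the $t$th letters of $k$ independent copies of $X$, in an order that does not depend on $t$. Since $\mathrm{KP}(P_k)=O(\log k)$, formulas (8) and (9) give

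$$\mathbf E\,F(Z)=k\,h_F(P)+O(\log k).$$

On the other hand, $F(Z)=\sum_tF(R_t\mid R_1\dots R_{t-1})$. Given $R_1\dots R_{t-1}=z$, the letters of $R_t$ are independent. Each has the law $P(\cdot\mid v)$, where $v$ is the past of its own copy. This product law has complexity $O(\log k)$ given $z$, and complexity $O(k)$ unconditionally. Apply (8) and (10) to it and average over $z$. We obtain

$$\mathbf E\,F(Z)=k\sum_{t=1}^n\mathbf E\,H\big(P(\cdot\mid X_{<t})\big)+O(\log k).$$

Dividing by $k$ shows that $h_F(P)$ equals the sum in (1). It remains to check that $H$ is the entropy of a semicomputable mixable game.

*Mixability.* Let $(X,U)\in\Omega\times\{0,1\}$ have a rational law. Form the strings $\bar X$ and $\bar U$ from $k$ independent copies of this pair. By (8), (10), and (4),

$$\begin{aligned}
\mathbf E\,F(\bar X)&=kH(X)+O(\log k),\\
\mathbf E\,F(\bar X\mid\bar U)&=kH(X\mid U)+O(\log k),\\
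\mathbf E\,I(\bar X:\bar U)&\le k\big(\mathrm{Sh}(X)-\mathrm{Sh}(X\mid U)\big)+O(\log k).
\end{aligned}$$

Apply (6) in both directions to the pasts $\Lambda$ and $\bar U$, and divide by $k$. This gives (3) for the pair $(X,U)$. Thus $H$ and $c\,\mathrm{Sh}-H$ are concave on rational points, and Proposition 2 supplies a mixable game.

*Semicomputability.* Let $d(p)\ge1$ be the length of a standard notation for a rational $p$. Applying (8) to $p^k$, we find an integer $C$, independent of $p$ and $k$, such that

$$H(p)\le\frac{\mathbf E_{p^k}F+C\log(k+d(p))}{k}.$$

The right-hand side is semicomputable from above and tends to $H(p)$. So $H(p)$ is its infimum over $k$, and the game is semicomputable by Proposition 2. □

## 5 From Expectations to Individual Strings

The next theorem uses neither a game nor Axiom II.

**Theorem 9** *Let complexity measures $F$ and $F'$ satisfy Axiom I. Suppose that $h_F(P)\le h_{F'}(P)$ for all $n$ and all rational $P$ on $\Omega^n$. Then*

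$$F(x)\le F'(x)+O\big(I(x:\mathbf 0')+\log|x|\big).$$

*If $F$ also satisfies Axiom III, then $F(x)\le F'(x)+O(\log|x|)$.*

**PROOF.** We may assume that $n=|x|$ is large. Let $m=\lfloor F'(x)\rfloor+1$ and

$$A=\{y\in\Omega^n: F'(y)<m\}.$$

By Lemma 6, $|m|=O(n\log n)$. So $A$ is enumerated by a program of length $O(\log n)$. Its full list is computable from $n$, $m$, and $|A|$, whence $\mathrm{KP}(A)=O(n)$.

We shall find a string $w$ such that

$$|w|\le n^8\qquad\text{and}\qquad\max_{y\in A}F(y\mid w)\le m+O(\log n).\tag{11}$$

The bound on the length is essential, because the errors in the axioms grow with the length of the past.

We construct sets $A=B_0\supset B_1\supset\cdots$, maintaining $\mathrm{KP}(B_i)\le n^4$. Suppose that $B_i$ is nonempty. Let $w_i$ be a shortest program for its list, and let $Y$ have the uniform law $P$ on $B_i$. Lemma 7, applied to both measures, gives

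$$\mathbf E\,F(Y\mid w_i)\le h_F(P)+O(\log n)\le h_{F'}(P)+O(\log n)\le\mathbf E\,F'(Y)+O(\log n).$$

Hence $\mathbf E\,F(Y\mid w_i)\le t$, where $t=m+C\lceil\log n\rceil$ and $C$ is an integer independent of $x$ and $i$.

By Lemma 6, all $y\in\Omega^n$ satisfy $F(y\mid w_i)\ge t+1-n^2$. Let $\theta$ be the fraction of $y\in B_i$ with $F(y\mid w_i)<t+1$. Then

$$t\ge\theta(t+1-n^2)+(1-\theta)(t+1),$$

so $\theta\ge n^{-2}$. All these strings satisfy

$$F(w_iy)<\lceil F(w_i)\rceil+t+1.\tag{12}$$

The right-hand side of (12) is an integer of $O(\log n)$ bits. Given this integer and $w_i$, we can enumerate the elements of $B_i$ satisfying (12). Remove the first $\lceil|B_i|/n^2\rceil$ of them to obtain $B_{i+1}$. Every removed string has $F(y\mid w_i)<t+2$, and

$$\mathrm{KP}(B_{i+1})\le\mathrm{KP}(B_i)+O(\log n).$$

Since $|B_{i+1}|\le(1-n^{-2})|B_i|$, there can be only $O(n^3)$ steps. Throughout them $\mathrm{KP}(B_i)=O(n^3\log n)$, which is below $n^4$. So the construction continues until the set is empty.

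Put $w=w_0w_1\cdots$. Then $|w|=O(n^7)$ and $\mathrm{KP}(w_i\mid w)=O(\log n)$. By (6), $F(y\mid w)\le F(y\mid w_i)+O(\log n)$ for every $i$. Each $y\in A$ was removed at some step, and (11) follows.

If $F$ satisfies Axiom III, then (11) gives $F(x)\le m+O(\log n)$, as required.

In general, the oracle $\mathbf 0'$ lets us list $A$ and compute $F$ to any precision. Given $n$, $m$, and an integer slightly above the bound in (11), we can use it to search for a suitable $w$. Thus some $w$ satisfying (11) has $\mathrm{KP}^{\mathbf 0'}(w)=O(\log n)$. For this $w$ we have $\mathrm{KP}^{\mathbf 0'}(x)\le\mathrm{KP}(x\mid w)+O(\log n)$, and so

$$I(x:w)\le I(x:\mathbf 0')+O(\log n).$$

Now (6), with $z=\Lambda$, and (11) give the first assertion. □

We obtain a counterpart of [KVV04, Corollary 9] for measures that need not come from any game.

**Corollary 10** *If two complexity measures satisfy Axioms I and III and differ by $o(n)$ uniformly on strings of length $n$, then they differ by $O(\log n)$.*

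**PROOF.** Their rates coincide. Apply Theorem 9 in both directions. □

## 6 The Axioms for Predictive Complexity

**Proposition 11** *The predictive complexity $\mathcal K$ of a semicomputable mixable game satisfies Axioms I–III, and $h_{\mathcal K}(P)=H(P)$ for all rational $P$.*

**PROOF.** We first show that

$$\mathcal K(x\mid z)=\mathcal K_z(x)+O(\log N).\tag{13}$$

For fixed lengths of $z$ and $x$, the table $zx\mapsto\mathcal K(z)+\mathcal K_z(x)$ is attainable. For fixed $z$, so is the table $x\mapsto\mathcal K(zx)-\lfloor\mathcal K(z)\rfloor$. Both are semicomputed by programs of length $O(\log N)$, the second with input $z$. Lemma 3(iv) gives the two inequalities in (13).

*Axiom I.* Let $\beta=2^{-1/c}$, and on strings of length $|x|$ consider the mixture

$$\ell(x)=-c\log\sum_w2^{-\mathrm{KP}(w\mid z)-\mathcal K_w(x)/c}.$$

By Lemma 3, $\mathcal K_z(x)\le\ell(x)+O(\log N)$. Put $j=\lfloor\ell(x)\rfloor$. Attainability and the term $w=\Lambda$ show that $|j|=O(N)$.

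The numbers $2^{-\mathrm{KP}(w\mid z)-(\mathcal K_w(x)-j)/c}$ have sum at most 1 over $w$. They are semicomputable from below given $x,z,j$. By the coding theorem,

$$\mathrm{KP}(w\mid z,x)\le\mathrm{KP}(w\mid z)+\frac{\mathcal K_w(x)-j}{c}+O(\log N).$$

Rearranging and using symmetry of information, we get

$$\mathcal K_z(x)\le\mathcal K_w(x)+c\,I(x:w\mid z)+O(\log N).\tag{14}$$

Together with (13) this gives Axiom I.

*Axiom III.* Let $m=\lceil\max_{x\in A}\mathcal K(x\mid w)\rceil$, so that $|m|=O(N)$. The table equal to $m$ on $A$ and to $+\infty$ elsewhere dominates $\mathcal K(\cdot\mid w)$ and is therefore attainable. It is semicomputed from above by a program of length $O(\log N)$. Apply Lemma 3(iv).

*Axiom II.* The table $x\oplus y\mapsto\mathcal K_z(x)+\mathcal K_z(y)$ is attained by alternating two strategies. Hence $\mathcal K_z(x\oplus y)\le\mathcal K_z(x)+\mathcal K_z(y)+O(\log N)$. The opposite bound is the following lemma, proved in Appendix C.

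**Lemma 12** *In a semicomputable mixable game, if $|x|=|y|$, then*

$$\mathcal K_z(x)+\mathcal K_z(y)\le\mathcal K_z(x\oplus y)+O\big(I(x:y\mid z)+\log N\big).$$

These two bounds, (13), and (7) give Axiom II.

*The rate.* We argue as in [KVV04, Theorem 6]. Attainability gives $\mathbf E_{P^k}\mathcal K\ge H(P^k)=kH(P)$. For the converse, take a strategy on $\Omega^n$ with rational moves and expected loss below $H(P)+\varepsilon$. Restart it after every $n$ outcomes. Its loss is a superloss process, so $h_{\mathcal K}(P)\le H(P)+\varepsilon$. □

**PROOF of Theorems 4 and 5.** Let $F$ satisfy Axioms I and II, and take the game given by Theorem 8. By Proposition 11, its complexity $\mathcal K$ satisfies Axioms I and III, and $h_{\mathcal K}=h_F$. Theorem 9, applied in both directions, gives the inequalities of Theorem 5. If $F$ satisfies Axiom III, it gives $F(x)=\mathcal K(x)+O(\log|x|)$.

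Conversely, the axioms are unaffected by a change of $O(\log|x|)$ in $F$. Their necessity thus follows from Proposition 11.

Finally, suppose that a semicomputable mixable game satisfies the inequalities of Theorem 5. By (5), the expectations of $F$ and $\mathcal K$ on $n$ independent letters with a rational law $p$ differ by $O(\log n)$. The last paragraph of the proof of Proposition 11, applied to $p$ with any number of repetitions, shows that the latter expectation is $nH(p)+o(n)$. This proves the formula for $H$. By continuity and (2), it determines the game. □

## 7 Independence of the Axioms

*Axiom I.* The measure $F(x)=-\sqrt{|x|}$ satisfies Axiom II. It satisfies Axiom III because $F(x\mid w)\ge F(x)$. It violates Axiom I for $x=z=0^n$ and $w=\Lambda$.

*Axiom II.* Let $F(x)$ be the number of occurrences of $01$ in $x$. Then $F(x\mid z)=F(x)+O(1)$, so Axioms I and III hold. Axiom II fails for $x=0^n$ and $y=1^n$.

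*Axiom III.* Here we take $\Omega=\{0,1,2,3\}$ and use a theorem of Bauwens. Consider two games with $\Gamma=[0,1]$. Their loss vectors are

$$\big(-\log(1-\gamma),-\log\gamma,0,0\big)\qquad\text{and}\qquad\big(0,0,-\log(1-\gamma),-\log\gamma\big).$$

Both are mixable. The sum $F=\mathcal K^1+\mathcal K^2$ of their complexities satisfies Axioms I and II. The game assigned to it by Theorem 5 has the sum of the two entropies as its entropy. Its set of superpredictions is therefore the product of two copies of the binary logarithmic one. Let $\mathcal K$ be its complexity.

For a binary string $x$, let $\hat x$ be obtained by adding 2 to the letters in even positions. An *odd on-line semimeasure* is a function $Q:\{0,1\}^*\to[0,1]$ with $Q(x0)+Q(x1)\le Q(x)$ when $|x0|$ is odd, and $Q(x0)=Q(x1)=Q(x)$ otherwise. Even ones are defined symmetrically.

The function $2^{-\mathcal K^1(\hat x)}$ is dominated by an odd on-line semimeasure $Q_1$ that is semicomputable from below: at each even position, keep the value of the preceding prefix. Similarly, $2^{-\mathcal K^2(\hat x)}$ is dominated by an even one, $Q_2$.

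By [Bau14, Proposition 6], for any such pair there are a semimeasure $R$, semicomputable from below, and an infinite sequence whose prefixes $x$ of length $2n$ satisfy $Q_1(x)Q_2(x)\le(3/4)^nR(x)$. Since $\mathcal K(\hat x)\le-\log R(x)+O(1)$, these prefixes satisfy

$$F(\hat x)\ge\mathcal K(\hat x)+n\log(4/3)-O(1).$$

By Theorems 4 and 5, $F$ violates Axiom III. This also shows that the term $I(x:\mathbf 0')$ cannot be dropped from Theorem 5.

Two other features of Theorem 4 are unavoidable with these axioms. The error cannot be made $O(1)$: plain, prefix, and monotone complexity satisfy the axioms, but are not predictive complexities [KVV04, Corollary 10]. Nor can we require the game to be computable: take $F(x)=\alpha|x|$ with $\alpha$ semicomputable from above but not computable.

## Appendix A: Superloss Processes and Attainable Tables

**PROOF of Proposition 1.** We adapt the construction of [VW98]. Fix a rational $s^\circ\in S_0$, and let $L^\circ$ be the loss of the constant strategy $s^\circ$.

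Any program $\pi$ with input $z$ semicomputes from above some function $L$, possibly with infinite values. Put $L'(\Lambda)=0$ and

$$L'(x)=\log_\beta\frac{\beta^{L(x)}+\beta^{L^\circ(x)}}2+1-2^{-|x|}\qquad(x\ne\Lambda).$$

This function has a computable finite upper bound. So we can compute rational approximations $L_t\downarrow L'$ with $L_t(\Lambda)=0$.

Let $t_0=0$. For $d=1,2,\dots$, search for $t_d>t_{d-1}$ such that the vectors $(L_{t_d}(x\omega)-L_{t_d}(x))_\omega$ are interior to $S_0$ for all $|x|<d$. This condition is enumerable. Let $L''(x)$ be the infimum of $L_{t_d}(x)$ over those $d\ge|x|$ for which $t_d$ is found, with $\inf\varnothing=+\infty$.

If the last successful search has index $d$, then $L''$ equals $L_{t_d}$ up to length $d$ and is infinite afterwards. If all searches succeed, then $L''=L'$, and its increments belong to $S_0$ because $S_0$ is closed and bounded below. In both cases $L''$ is a superloss process.

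If $L$ is itself a superloss process, the increments of $L'$ are interior to $S_0$, owing to the term $1-2^{-|x|}$. All searches then succeed, and $L''\le L+O(1)$. It remains to let $\mathcal K_z$ be the mixture of the processes $L''$ with weights $2^{-2|\pi|-1}$. □

**PROOF of Lemma 3.** Part (i) follows by mixing the losses of the attaining strategies.

(ii) Necessity follows from (1). For sufficiency, put $V=\ell$ on $\Omega^n$ and define backwards

$$V(v)=\min_{p\in\Delta}\Big(\sum_\omega p_\omega V(v\omega)-H(p)\Big).$$

By (2), the increments of $V$ lie in $S_0$. They form a strategy with loss $\ell-V(\Lambda)$. The minimisers are the conditional laws of a distribution $P$ for which $V(\Lambda)=\mathbf E_P\,\ell-H(P)\ge0$.

(iii) Mix $s$ with $s^\circ$, giving $s^\circ$ the weight $1/(Cn)$ for a large constant $C$. The result is at most $s+1/(2n)$, and all its coordinates are $O(\log n)$. Round each coordinate strictly upwards to the next multiple of $1/(2n)$. This gives an interior point of $S_0$.

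So we may let $D_n$ consist of all interior points of $S_0$ on this grid within a cube of side $O(\log n)$. This set is enumerable given $n$ and has polynomial size. It is therefore described by $n$ and $|D_n|$.

(iv) Put $V=\ell+1$ on $\Omega^n$ and $V=+\infty$ on longer strings. On shorter strings put

$$V(v)=\max_{s\in D_n}\min_\omega\big(V(v\omega)-s_\omega\big).$$

By (iii), some strategy with moves in $D_n$ attains $\ell+1$. By backward induction $V$ dominates its loss, so $V(\Lambda)\ge0$. Resetting $V(\Lambda)$ to 0 gives a superloss process, semicomputed from $z$ by a program of length $O(m+\log n)$. Apply Proposition 1. □

## Appendix B: Mixability and the Legendre Transformation

**PROOF of Proposition 2.** (i) The left inequality in (3) is immediate from (1). For the right one, let $\alpha$ be the law of $U$, and let $q(u\mid x)$ be its conditional law given $X=x$. For each $u$ take a strategy whose loss $\ell_u$ is within $\varepsilon$ of optimal in expectation given $U=u$. Jensen's inequality gives

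$$-c\log\sum_u\alpha_u2^{-\ell_u(x)/c}\le\sum_uq(u\mid x)\Big(\ell_u(x)+c\log\frac{q(u\mid x)}{\alpha_u}\Big).$$

The left-hand side is attainable. Take expectations and let $\varepsilon\to0$.

(ii) Both concave functions are bounded below by their least values at the vertices, so $H$ is bounded. Two distributions at total variation distance $\delta<1$ can be written as $p=(1-\delta)r+\delta p'$ and $q=(1-\delta)r+\delta q'$. If $p,q$ are rational, then $r,p',q'$ can be taken rational. The two concavity assumptions give

$$0\le H(p)-(1-\delta)H(r)-\delta H(p')\le c\,\mathrm{Sh}(\delta,1-\delta),$$

and likewise for $q$. Therefore

$$|H(p)-H(q)|\le c\,\mathrm{Sh}(\delta,1-\delta)+2\delta\sup|H|.\tag{15}$$

So $H$ extends continuously to $\Delta$, and both concavity properties are preserved.

The set (2) is nonempty, closed, upward closed, and bounded below. Let $S$ be its closure in $(-\infty,+\infty]^\Omega$. A continuous concave function on $\Delta$ is the infimum of its affine majorants, so the entropy of this game is $H$.

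To prove mixability, take $s^0,s^1\in S_0$ and positive weights $\alpha_0,\alpha_1$ with sum 1. Put $g=\log_\beta\sum_u\alpha_u\beta^{s^u}$ coordinatewise. Given $p\in\Delta$, let $X$ have the law $p$, and let $U$ have the conditional law $q(u\mid\omega)=\alpha_u\beta^{s^u_\omega-g_\omega}$. Then

$$\begin{aligned}
\langle p,g\rangle&=\mathbf E\,s^U_X+c\,\mathbf E\log\frac{q(U\mid X)}{\alpha_U}\\
&\ge H(X\mid U)+c\big(\mathrm{Sh}(X)-\mathrm{Sh}(X\mid U)\big)\ \ge\ H(p).
\end{aligned}$$

The last step uses the concavity of $c\,\mathrm{Sh}-H$. Hence $g\in S_0$, and passing to the closure proves mixability.

A point $s$ is interior to $S_0$ exactly when $\min_p(\langle p,s\rangle-H(p))>0$. If $H$ is semicomputable from above, then for rational $s$ this can be confirmed on a sufficiently fine finite grid, by (15). Conversely, $H(p)$ is the infimum of $\langle p,s\rangle$ over the rational interior points of $S_0$. □

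## Appendix C: Interleaving Independent Strings

**PROOF of Lemma 12.** The string $z$ is given to all programs and is omitted from the notation. Let $n=|x|=|y|$ and $\beta=2^{-1/c}$.

Put $H'=H+c\,\mathrm{Sh}$. Both $H'$ and $2c\,\mathrm{Sh}-H'$ are concave. By Proposition 2, $H'$ is the entropy of a semicomputable mixable game $\mathfrak G'$. Let $\mathcal K'$ be its complexity. Its set of finite superpredictions is

$$S_0'=S_0+c\,S_0^{\log},\tag{16}$$

where $S_0^{\log}$ belongs to the logarithmic game. Indeed, the sum is convex and upward closed and has entropy $H'$. It is closed because both summands are closed and bounded below.

*Step 1.* We prove that

$$\mathcal K(x)+\mathcal K'_x(y)\le\mathcal K(x\oplus y)+c\,\mathrm{KP}(y)+O(\log n).\tag{17}$$

For $u,v\in\Omega^n$ put $\ell_u(v)=\mathcal K(u\oplus v)+c\,\mathrm{KP}(v)$ and

$$a(u)=\min_Q\big(\mathbf E_Q\,\ell_u-H'(Q)\big),$$

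where $Q$ ranges over distributions on $\Omega^n$. We have $|a(u)|=O(n)$. By Lemma 3(ii), $a(u)$ is the largest $t$ such that $\ell_u-t$ is attainable in $\mathfrak G'$. Applying Lemma 3(iv) to $\ell_x-\lfloor a(x)\rfloor$ gives

$$\mathcal K'_x(y)\le\ell_x(y)-a(x)+O(\log n).$$

It remains to show that $\mathcal K(x)\le a(x)+O(\log n)$.

Let $X$ have any law on $\Omega^n$. Given $X=u$, let $Y$ have a law attaining the minimum in $a(u)$. Consider any strategy for $X\oplus Y$. When $Y$ is fixed, its odd moves form a strategy for $X$. When $X$ is fixed, its even moves form a strategy for $Y$. Hence

$$\mathbf E\,\mathcal K(X\oplus Y)\ge H(X\mid Y)+H(Y\mid X).$$

Using $\mathbf E\,\mathrm{KP}(Y)\ge\mathrm{Sh}(Y)$, the symmetry of Shannon information, and (3), we get

$$\mathbf E\,a(X)\ge H(X\mid Y)+c\big(\mathrm{Sh}(Y)-\mathrm{Sh}(Y\mid X)\big)\ge H(X).$$

By Lemma 3(ii), the table $a$ is attainable in the original game.

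Now let $\tau$ range over strategies with moves in the finite set that Lemma 3(iii) provides for $\mathfrak G'$. The table

$$\tilde a(u)=1+\max_\tau\min_v\big(\ell_u(v)-\mathrm{Loss}_\tau(v)\big)$$

lies between $a$ and $a+1$. It is thus attainable, and it is semicomputed from above by a program of length $O(\log n)$. Lemma 3(iv) gives $\mathcal K(x)\le a(x)+O(\log n)$, which proves (17).

The same argument works with the roles of the odd and even positions exchanged.

*Step 2.* We compare enumeration times, a device familiar from algorithmic statistics (see [VS17]). Enumerate the strict integer upper bounds on $\mathcal K'(v)$, $v\in\Omega^n$, starting from a common bound of order $n$. Let $T(v)$ be the step at which the final bound $\lfloor\mathcal K'(v)\rfloor+1$ is reached. By the symmetry just noted, we may assume that $T(y)\le T(x)$.

From $x$ and $O(\log n)$ further bits we can compute $T(x)$, and hence the integer table $\ell'$ of the bounds known at that step. This table is attainable in $\mathfrak G'$, and $\ell'(y)\le\mathcal K'(y)+1$.

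By (16), there are strategies $\sigma$ for the original game and $\rho$ for the logarithmic game, with moves in the finite sets of Lemma 3(iii), such that

$$\mathrm{Loss}_\sigma+c\,\mathrm{Loss}_\rho\le\ell'+1+c\quad\text{on }\Omega^n.$$

With another $O(\log n)$ bits we find such a pair by exhaustive search. Apply Lemma 3(iv) to $\mathrm{Loss}_\sigma$ and the coding theorem to $2^{-\mathrm{Loss}_\rho}$. This yields

$$\mathcal K_x(y)+c\,\mathrm{KP}(y\mid x)\le\mathcal K'(y)+O(\log n).\tag{18}$$

*Step 3.* Write $\lesssim$ for an inequality up to $O(I(x:y)+\log N)$. Inequality (14) was proved without Lemma 12 and applies to both games. Together with symmetry of information, (18), and (17), it gives

$$\begin{aligned}
\mathcal K(y)+c\,\mathrm{KP}(y)&\lesssim\mathcal K_x(y)+c\,\mathrm{KP}(y\mid x)\lesssim\mathcal K'(y)\lesssim\mathcal K'_x(y)\\
&\lesssim\mathcal K(x\oplus y)+c\,\mathrm{KP}(y)-\mathcal K(x).
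\end{aligned}$$

Cancelling $c\,\mathrm{KP}(y)$ proves the lemma. □
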